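\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\T}{\mathrm{\scriptstyle T}}

\title{How Well Can a Nonlinear Feature Hide\\ from Model-free Screening?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

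\begin{abstract}
Sure screening theorems assume that every active feature has a large enough
marginal dependence with the response. This paper determines how small that
dependence can be. Consider a feature that has a Gaussian component of its own
and an additive effect at distance $\gamma$ from the affine functions. The other
features may be arbitrary in number, distribution and effect. We show that the
smallest possible squared projection correlation between this feature and the
response is $\exp\{-\Theta(\gamma^{-2}\log^2(1/\gamma))\}$. For a sub-Gaussian
response it is $\exp\{-\Theta(\gamma^{-2})\}$. Consequently, projection
correlation screening retains every such feature whose nonlinearity exceeds a
multiple of $\log\log n/\sqrt{\log n}$, or of $1/\sqrt{\log n}$ in the
sub-Gaussian case, with no marginal signal condition. No marginal screening rule
improves on either order.
\end{abstract}

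\section{Introduction}

When a data set has far more features than observations, it is common to rank
the features by their marginal association with the response and discard most of
them. \cite{FL08} used the Pearson correlation for this purpose. Later methods
use nonparametric marginal regression \citep{FFS11} or a coefficient that detects
general dependence, such as the distance correlation \citep{LZZ12}. The PC-Screen
of \cite{LKLL19} uses the projection correlation of \cite{ZXLZ17}. It needs no
regression model and no moment condition, and it is the first step of their
PC-Knockoff procedure for false discovery rate (FDR) control.

The sure screening theorem for PC-Screen rests on one assumption: the squared
projection correlation of each active feature is at least of order $n^{-\kappa}$.
This is a strong form of the premise that a feature independent of the response
is inactive. The premise fails in Gaussian linear models, where correlated
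features can cancel each other exactly. It is usually defended by an incoherence
condition \citep{KAT19} or by the argument that cancellation is not generic
\citep{BKM10}. Genericity gives no uniform guarantee \citep{GJWY12,URBY13}, and
other authors therefore turn to iterative or joint screening \citep{FSW09,WL16}.

However, hiding a feature from the projection correlation takes more than
canceling its effect on the mean. The other features must cancel its effect on
the whole distribution of the response. In this paper we ask how well they can do
so when the effect is nonlinear. We also ask whether heavy tails, which do not
affect the estimation of the projection correlation, make cancellation easier.

We answer both questions for additive effects. The feature is assumed to contain
an independent Gaussian component. This covers nondegenerate Gaussian designs and
the infinite-variance design in Model 4.c of \cite{LKLL19}. The rest of the model
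is left free. We prove matching upper and lower bounds on the logarithm of the
smallest possible projection correlation. They depend neither on the dimension
nor on the sparsity, and they differ between heavy-tailed and sub-Gaussian
responses. As a result we obtain the exact order of nonlinearity at which
marginal screening is guaranteed to find a feature, and we show that PC-Screen
attains it.

The closest earlier results concern exact independence. In a Gaussian shift
experiment, only affine functionals have estimators whose error distribution is
free of the parameter. This principle underlies \cite{V91} and \cite{HP12}. For
Gaussian features it amounts to the statement that only an affine effect can be
canceled exactly, so we do not claim that statement as new. A similar rigidity
makes nonlinear additive noise models identifiable \citep{H09,PMJS14}. These
results give no lower bound on the dependence, which is what screening requires.
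To our knowledge, neither of the two rates found here was known. Our lower bound
uses analytic continuation, in the tradition of the stability theory of
Cram\'er's decomposition theorem \citep{LO77}. Our upper bound adapts the
imaginary noise device from measurement error models \citep{S89,SC95}.

Section~\ref{sec:signal} introduces the model and states the main theorem.
Section~\ref{sec:screen} derives its consequences for screening.
Section~\ref{sec:ex} illustrates the assumptions with examples, and
Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Minimum signal strength of a nonlinear feature}\label{sec:signal}

\subsection{Projection correlation: a brief review}

For real random variables $X$ and $Y$, write
\[
\Delta(x,y)=\Pr(X\le x,Y\le y)-\Pr(X\le x)\Pr(Y\le y),\qquad
D(X,Y)=\E\,\Delta(X,Y)^2 .
\]
The quantity $D$ is due to \cite{H48}. The squared projection covariance of two
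random vectors is the average of $D$ over all pairs of one-dimensional
projections. The projection correlation $\pc$ is its normalized version.
If $X$ and $Y$ are scalars with continuous distributions, then sign changes leave
$D$ unchanged and $D(X,X)=D(Y,Y)=1/30$. Hence
\begin{equation}\label{eq:omega}
\omega:=\pc(X,Y)^2=30\,D(X,Y)\le 30\,\tv(P_{X,Y},P_X\otimes P_Y)^2,
\end{equation}
where $\tv$ is the total variation distance. Let $\widehat\omega$ be the squared
sample projection correlation of $n$ independent observations. For such scalar
pairs, Theorem 1 of \cite{LKLL19} gives absolute constants $c,C>0$ with
\begin{equation}\label{eq:conc}
\Pr(|\widehat\omega-\omega|>t)\le C\exp(-cnt^2),\qquad 10\pi^2/n\le t<1 .
\end{equation}

\subsection{The model}

Let $X$ be one coordinate of the feature vector $\bx=(X_1,\dots,X_p)^{\T}$, and
let $Y$ be the response. Fix a constant $B\ge10$.

\medskip
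\noindent{\bf Condition 1. (Additive effect)}
\begin{itemize}
\item[(a)] $X=M+Z$ and $Y=f(X)+U+\varepsilon$, where $Z\sim N(0,1)$, the error
$\varepsilon$ and the pair $(M,U)$ are mutually independent.
\item[(b)] $\Pr(|M|\le B)\ge3/4$ and $\Pr(|Y|\le B)\ge3/4$.
\item[(c)] The function $f$ is locally Lipschitz with $|f'(x)|\le Be^{Bx^2}$
almost everywhere. The error has a density, and
$\tv(\varepsilon+a,\varepsilon)\le B|a|$ for all real $a$.
\end{itemize}

\noindent{\bf Condition 2. (Sub-Gaussian response)} \ $\E\exp(Y^2/B^2)\le2$.

\begin{remark}
The variable $U$ collects the effects of all other features, and $M$ is the part
of $X$ that may depend on them. No form is imposed on the joint law of $(M,U)$.
For a nondegenerate Gaussian design, rescale $X$ and let $Z$ be its residual
given the other features. The same choice works when an independent random
vector with any distribution is added to $\bx$. Part (b) fixes location and
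scale and involves no moments. Part (c) allows normal and Cauchy errors, and
effects such as $x^3$, $e^{5x}$ and $\max(x,0)$. Since $\omega$ and
$\widehat\omega$ are invariant under strictly increasing transformations of $X$
and $Y$, the conditions need only hold after such transformations.
\end{remark}

We measure the nonlinearity of the effect by
\[
\gamma(f)=\inf_{a,b\in\R}\ \sup_{|x|\le B}|f(x)-a-bx| .
\]
Let $\omega^*(\gamma)$ be the infimum of $\pc(X,Y)^2$ over all models that
satisfy Condition 1 with $\gamma(f)\ge\gamma$. Let
$\omega^*_{\rm sg}(\gamma)$ be the infimum when Condition 2 is imposed as well.

\subsection{The smallest possible signal}

\begin{theorem}[Minimum signal strength]\label{thm:main}
There are positive constants $c,C,\gamma_0$, depending only on $B$, such that
for $0<\gamma\le\gamma_0$,
\begin{itemize}
\item[(i)] $\exp\{-C\gamma^{-2}\log^2(1/\gamma)\}\le\omega^*(\gamma)
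\le\exp\{-c\gamma^{-2}\log^2(1/\gamma)\}$;
\item[(ii)] $\exp\{-C\gamma^{-2}\}\le\omega^*_{\rm sg}(\gamma)
\le\exp\{-c\gamma^{-2}\}$.
\end{itemize}
\end{theorem}

Thus a fixed amount of nonlinearity guarantees a fixed amount of marginal signal,
however many other features there are and however they act. The two parts also
show that tails matter. They play no role in \eqref{eq:conc}, but they allow the
population signal to be much smaller.

The lower bounds start from the conditional characteristic function of
$U+\varepsilon$ given $X=x$, which is meromorphic in $x$. When $\omega$ is tiny,
it is nearly proportional to $e^{-itf(x)}$ on a long interval. We use this to
extend $f$ approximately to a large complex disc, and then bound the second
derivative of the extension. The upper bounds need only three Gaussian features.
Let
\begin{equation}\label{eq:design}
X_1=M+Z,\qquad X_2=4M,\qquad M\sim N(0,1/3),
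\end{equation}
where $M,Z,X_3,\varepsilon$ are independent and the last three are standard
normal. Then $X_1$ and $X_2$ have correlation $0.5$, and
$X_2\mid X_1=x\sim N(x,4)$.

\begin{proposition}[Nearly complete cancellation]\label{prop:hide}
There is an absolute constant $c>0$ with the following property. For every
sufficiently large $R$ there are functions $f$ and $h$ such that $X_1$ and
$Y=f(X_1)+h(X_2,X_3)+\varepsilon$ satisfy Condition 1, and
\[
\gamma(f)\ge \frac{c\log R}{R},\qquad
\tv(P_{X_1,Y},P_{X_1}\otimes P_Y)\le e^{-cR^2}.
\]
The same holds with Condition 2 added, if $c\log R/R$ is replaced by $c/R$.
\end{proposition}

By \eqref{eq:omega} and Proposition~\ref{prop:hide}, Theorem~\ref{thm:main}
remains true when $\omega$ is replaced by the total variation distance from
independence. The rates are therefore not an artifact of the projection
correlation.

\begin{remark}
The lower bounds extend to a response
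$\mathbf y=\mathbf f(X)+\mathbf U+\boldsymbol\varepsilon$ in $\R^q$. Suppose that
$\bbeta^{\T}\mathbf y$ satisfies Condition 1 with effect $\bbeta^{\T}\mathbf f$
for every unit vector $\bbeta$. Let $\gamma$ be the maximum of the seminorm
$\gamma(\bbeta^{\T}\mathbf f)$ on the sphere, attained at $\bbeta_0$. By the
Hahn--Banach theorem,
$\gamma(\bbeta^{\T}\mathbf f)\ge\gamma|\bbeta_0^{\T}\bbeta|$. By the
Paley--Zygmund inequality, $|\bbeta_0^{\T}\bbeta|\ge1/(2\sqrt q)$ on at least
$3/16$ of the sphere. Since $\pc(X,\mathbf y)^2$ is at least the average of
$D(X,\bbeta^{\T}\mathbf y)$, we get
$\pc(X,\mathbf y)^2\ge\omega^*\{\gamma/(2\sqrt q)\}/160$.
\end{remark}

\section{Screening without a marginal signal condition}\label{sec:screen}

\subsection{The features that PC-Screen must find}

Let $\calA$ be the set of active features, $\omega_k=\pc(X_k,Y)^2$, and
$\widehat\omega_k$ its sample version. PC-Screen selects
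$\widehat\calA(\delta)=\{k:\widehat\omega_k\ge\delta\}$. We treat two settings at
once. In the \emph{general setting} we impose Condition 1, and in the
\emph{sub-Gaussian setting} we impose Conditions 1 and 2. Put
\[
\gamma_n=\frac{\log\log n}{\sqrt{\log n}}\quad\text{(general)},\qquad
\gamma_n=\frac{1}{\sqrt{\log n}}\quad\text{(sub-Gaussian)}.
\]
Let $\calN(\gamma)$ be the set of $k$ for which $(X_k,Y)$ satisfies the
conditions of the setting with an effect $f_k$ such that $\gamma(f_k)\ge\gamma$.

\begin{theorem}[Sure screening]\label{thm:ss}
Fix $0<\kappa<1/2$. There are constants $C_0=C_0(B,\kappa)$ and $c>0$ such that
the following hold in either setting for all large $n$, with
$\calN=\calN(C_0\gamma_n)$.
\begin{itemize}
\item[(i)] Every $k\in\calN$ has $\omega_k\ge2n^{-\kappa}$, and
\[
\Pr\{\calN\subseteq\widehat\calA(n^{-\kappa})\}
\ge1-O(|\calN|\exp\{-cn^{1-2\kappa}\}).
\]
\item[(ii)] If $\bx$ is Gaussian with correlation matrix $\bSigma$ and $Y$ has a
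continuous distribution, then
\[
\Pr\{|\widehat\calA(n^{-\kappa})|\le240\,\lambda_{\max}(\bSigma)\,n^{3\kappa/2}\}
\ge1-O(p\exp\{-cn^{1-2\kappa}\}).
\]
\end{itemize}
\end{theorem}

Part (i) derives the minimum signal condition of \cite{LKLL19}, feature by
feature, from the shape of the effect in the joint model. Part (ii) is a routine
size bound in the manner of \cite{FFS11}. It is included to show that the
selected set is small, and we have not optimized its exponent.

\begin{remark}
With exact knockoffs, PC-Knockoff has FDR at most $\alpha$ conditionally on the
event that the top $d$ features in a first subsample, of size $n_1$, include
$\calA$ \citep[Theorem 4]{LKLL19}. Suppose that $\bx$ is Gaussian,
$\calA\subseteq\calN(C_0\gamma_{n_1})$ and
$d\ge240\lambda_{\max}(\bSigma)n_1^{3\kappa/2}$. By Theorem~\ref{thm:ss}, this
event fails with probability $O(p\exp\{-cn_1^{1-2\kappa}\})$. The unconditional
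FDR exceeds $\alpha$ by at most that amount.
\end{remark}

\subsection{Optimality among marginal rules}

A \emph{marginal rule} applies one measurable score to the $n$ observations of
each pair $(X_k,Y)$. It keeps the $d$ features with the largest scores and breaks
ties at random. The score may be chosen with full knowledge of the model.

\begin{theorem}[Lower bound for marginal rules]\label{thm:lb}
There is an absolute constant $c_0>0$ such that the following holds in either
setting. For all large $n$ and all $p\ge4$, there is a model with Gaussian
features and $\calA\subseteq\{1,2,3\}$ in which $1\in\calN(c_0\gamma_n)$, but
every marginal rule satisfies
\[
\Pr(X_1\text{ is retained})\le\frac{d}{p-2}+\frac1n .
\]
\end{theorem}

Together the two theorems locate a phase transition at the order $\gamma_n$.
Above it, PC-Screen misses a feature with exponentially small probability in
every model. Below it, there are models in which no marginal rule does
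appreciably better than choosing features at random.

\section{Examples}\label{sec:ex}

\subsubsection*{Example 1: Linear and quadratic effects}
Take the design \eqref{eq:design}. If $Y=X_1-X_2+\varepsilon$, then $Y$ is
independent of $X_1$. So the affine part of $f$ must be removed in the definition
of $\gamma(f)$. If $Y=X_1^2-X_2^2+\varepsilon$, then $\E(Y\mid X_1)=-4$, and
$X_1$ has no signal for any method based on the marginal regression function.
Theorem~\ref{thm:main} gives a positive lower bound on $\omega_1$. The bound
persists when $-X_2^2$ is replaced by any function of the other features, as long
as Condition 1 holds with the same $B$.

\subsubsection*{Example 2: No Gaussian component}
Let $(X_1,X_2)$ have density proportional to $(1+x_1^2+x_2^2)^{-3/2}$. Then
$X_2/(1+X_1^2)^{1/2}$ is independent of $X_1$, and hence so is
$Y=-\frac12\log(1+X_1^2)+\log|X_2|+\varepsilon$. Without the component $Z$, a
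nonlinear additive effect can thus be canceled exactly.

\subsubsection*{Example 3: No additive structure}
Let $X_1$ and $X_2$ be independent standard normal variables. Then
$Y=X_2\,\mathrm{sign}(X_1)+\varepsilon$ is independent of $X_1$. The other
features may interact freely among themselves, but some restriction on how $X_1$
enters is necessary.

\section{Conclusion}\label{sec:con}

We have determined how far correlated features can suppress the marginal signal
of a nonlinear additive effect. For such effects, the signal condition of
PC-Screen can be proved rather than assumed, uniformly over the rest of the
model. The guarantee improves only logarithmically with the sample size, and this
limit is shared by all marginal rules. Heavy tails cost exactly a factor of order
$\log\log n$. Our bounds do not match in their constants, and they give no
guarantee for features whose effects are affine.

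\section*{Appendix: Proofs}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

In Sections~\ref{app:pre} and \ref{app:lower} we assume Condition 1. There $c$
and $C$ denote positive constants that depend only on $B$ and may change from
line to line. Moving a constant into $U$, we assume $f(0)=0$. We write
$V=U+\varepsilon$ and let $\varphi$ be the standard normal density.

\subsection{Preliminary lemmas}\label{app:pre}

The density of $X$ extends to the entire function $m(z)=\E\varphi(z-M)$. Since
$|\varphi(x+iy)|=e^{y^2/2}\varphi(x)$, we have
\begin{equation}\label{eq:m}
|m(x+iy)|\le e^{y^2/2},\qquad m(x)\ge\tfrac34\varphi(|x|+B).
\end{equation}
For a function $\xi$ of $(M,U,\varepsilon)$, we always use the version
$\E(\xi\mid X=x)=\E\{\xi\varphi(x-M)\}/m(x)$. Let $\mu(x)$ and $v(x)$ be the
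conditional mean and variance of $M$. Differentiation gives $\mu'=v$ and, for
bounded $\xi$,
\begin{equation}\label{eq:der}
\Big|\frac{d}{dx}\E(\xi\mid X=x)\Big|=|\cov(\xi,M\mid X=x)|
\le\|\xi\|_\infty\sqrt{v(x)} .
\end{equation}
We have $\E\{e^{(x-M)^2/2}\mid X=x\}=\varphi(0)/m(x)$. So Jensen's inequality and
\eqref{eq:m} give $\E\{(x-M)^2\mid X=x\}\le(|x|+B)^2+1$. Therefore
\begin{equation}\label{eq:v}
|\mu(x)|+\sqrt{v(x)}\le C(1+|x|),\qquad
\int_{-r}^r\sqrt v\le[2r\{\mu(r)-\mu(-r)\}]^{1/2}\le C(1+r).
\end{equation}

Let $P_x$ be the law of $Y$ given $X=x$, and $F(\cdot\mid x)$ its distribution
function, which is continuous. Let $G$ be the distribution function of $Y$.

\begin{lemma}\label{lem:ks}
For $R\ge1$, $|x|\le R$ and $y\in\R$, we have
$|F(y\mid x)-G(y)|\le e^{CR^2}\omega^{1/6}$.
\end{lemma}

\begin{proof}
On $[-R-1,R+1]$ we have $m\ge m_0:=e^{-CR^2}$. For $x<x'$ in this interval,
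Condition 1(c), \eqref{eq:der} and \eqref{eq:v} give
\[
\tv(P_x,P_{x'})\le B|f(x')-f(x)|+\int_x^{x'}\sqrt v\le L(x'-x),
\qquad L:=e^{CR^2}.
\]
Suppose that $|x_0|\le R$ and $F(y_0\mid x_0)-G(y_0)=\eta>0$. A negative
difference is handled by passing to $-Y$. Choose $J=[y_1,y_0]$ with
$P_{x_0}(J)=\eta/2$. Then $F(y\mid x_0)-G(y)\ge\eta/2$ on $J$. Let
$\ell=\eta/(8L)$ and $I=[x_0,x_0+\ell]$, so that $\tv(P_x,P_{x_0})\le\eta/8$ on
$I$. On $I\times J$,
\[
\partial_x\Delta(x,y)=m(x)\{F(y\mid x)-G(y)\}\ge m_0\eta/4 .
\]
Put $b=m_0\eta\ell/16$ and $J_x=\{y\in J:|\Delta(x,y)|\ge b\}$. Each $y\in J$
belongs to $J_x$ for a set of $x\in I$ of length at least $\ell/2$. By Fubini's
theorem, $\int_IP_{x_0}(J_x)\,dx\ge\eta\ell/4$, and hence
$\int_IP_x(J_x)\,dx\ge\eta\ell/8$. It follows that
$D(X,Y)\ge b^2m_0\eta\ell/8\ge c\,m_0^3\eta^6/L^3$.
\end{proof}

We use the following minimum modulus theorem.

\begin{lemma}[{\citealp[Chapter I, Theorem 11]{L64}}]\label{lem:levin}
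Let $g$ be holomorphic on $|z|\le2er$ with $g(0)=1$, and let $0<\eta\le3e/2$.
For $|z|\le r$ outside a family of discs whose radii sum to at most $4\eta r$,
\[
\log|g(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta|\le2er}|g(\zeta)| .
\]
\end{lemma}

The function $m$ may have many complex zeros. The next lemma shows that Cauchy's
estimate survives poles at these zeros.

\begin{lemma}\label{lem:cauchy}
There is $C_1=C_1(B)\ge2B$ such that the following holds for $r\ge C_1$. Let $g$
be an entire function divided by $m$. Suppose that $|g(z)|\le A$ whenever
$|z|\le r$ and $|m(z)|\ge e^{-C_1r^2}$. Then $|g''(x)|\le CA/r^2$ for
$x\in[-B,B]$.
\end{lemma}

\begin{proof}
By \eqref{eq:m}, $m\ge c$ on $[-B,B]$ and $|m'|\le C$ on $|\im z|\le1$. So there
is $c_1\in(0,1)$ such that any $z$ with $|m(z)|\le c_1$ lies at distance at least
$c_1(1+|z|)$ from $[-B,B]$.

For each $j\ge0$ with $r_j:=2^{-j}r\ge1$, apply Lemma~\ref{lem:levin} to $m/m(0)$
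with radius $r_j$ and $\eta_j=c_18^{-j}/64$. After doubling the radii, we obtain
a family $\mathcal D_j$ of open discs with total radius at most $8\eta_jr_j$.
For $|z|\le r_j$ outside these discs,
$\log|m(z)|\ge-C(1+j)r_j^2>-C_1r^2$, provided that $C_1$ is large. We may also
assume $e^{-C_1}\le c_1$.

Call $z$ bad if $|z|\le r$ and $|m(z)|\le e^{-C_1r^2}$. For each bad $z$ there is
an index $j$ with $|z|\le r_j\le2(1+|z|)$, and $z$ lies in a disc of
$\mathcal D_j$. This disc has diameter at most $c_1r_j/4$, so its distance from
$[-B,B]$ is at least $c_1r_j/4$. Finitely many such discs cover the compact set
of bad points. Remove them from $\{|z|\le r\}$. The remaining region contains
$[-B,B]$ in its interior and is bounded by finitely many circular arcs. The
function $g$ is holomorphic near this region and bounded by $A$ on it. Cauchy's
formula gives
\[
|g''(x)|\le\frac A\pi\Big\{\frac{2\pi r}{(r/2)^3}
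+\sum_j\frac{16\pi\eta_jr_j}{(c_1r_j/4)^3}\Big\}
\le\frac{CA}{r^2}\Big(1+\sum_{j\ge0}2^{-j}\Big). \qedhere
\]
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}\label{app:lower}

Case (i) refers to Condition 1 alone, and case (ii) to Conditions 1 and 2. We
show that there are constants $K$ and $R_0$, depending only on $B$, such that for
$R\ge R_0$,
\begin{equation}\label{eq:claim}
\omega\le e^{-12KR^2}\quad\Longrightarrow\quad
\gamma(f)\le
\begin{cases}C\log R/R&\text{in case (i)},\\ C/R&\text{in case (ii)}.\end{cases}
\end{equation}
The lower bounds follow by taking $R$ to be a large multiple of
$\gamma^{-1}\log(1/\gamma)$ or of $\gamma^{-1}$, which makes the right side
smaller than $\gamma$. Assume $\omega\le e^{-12KR^2}$. The constant $K$ is fixed
in Step 4, and until then $C$ does not depend on $K$.

\medskip
\noindent{\sc Step 1: choice of frequencies.}
Put
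\[
T=e^{KR^2},\qquad \psi_t(y)=e^{ity}(1-|y|/T)_+,\qquad b_t=\E\psi_t(Y),
\qquad t_*=\frac1{2B}.
\]
For $0<t\le t_*$, Condition 1(b) gives
$\re b_t\ge\frac34\cos(\frac12)(1-B/T)-\frac14\ge\frac14$. We choose $t_0$ so
that the frequencies $t_j=2^{-j}t_0$ satisfy
\begin{equation}\label{eq:bt}
|b_{t_j}|\ge e^{-CR^2}\qquad\text{for all }j\ge0 .
\end{equation}
In case (i), take $t_0=t_*$.

In case (ii) we can take $t_0\in[R,2R]$. Indeed, $\chi(z)=\E e^{izY}$ is entire
and $|\chi(z)|\le2e^{B^2|z|^2/4}$. For each $j$ with $r_j:=2^{1-j}R>t_*$, apply
Lemma~\ref{lem:levin} with radius $r_j$ and $\eta=2^{-j}/64$. Then
$\log|\chi(t)|\ge-C(1+j)r_j^2\ge-CR^2$ for $t\in[0,r_j]$, outside a set of length
at most $2^{-j}r_j/8$. Requiring $t_j$ to avoid this set excludes values of $t_0$
of total length at most $2^{-j}R/4$. The sum over $j$ is at most $R/2$, so some
$t_0\in[R,2R]$ remains. Since $|b_t-\chi(t)|\le\E|Y|/T\le B/T$, we get
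\eqref{eq:bt} for these $j$ when $K$ is large. For all other $j$ we have
$t_j\le t_*$.

\medskip
\noindent{\sc Step 2: meromorphic approximation of $e^{-itf}$.}
For $t\in\{t_*,t_0,t_1,\dots\}$, define
\[
N_t(z)=\E\{\psi_t(V)\varphi(z-M)\}/b_t,\qquad g_t=N_t/m .
\]
The function $N_t$ is entire, and $|N_t|\le e^{CR^2}$ on $|z|\le2R$. Let $x$ be
real with $|x|\le2R$. The total variation of $\psi_t$ is at most $2+2RT$. So
integration by parts and Lemma~\ref{lem:ks} give
\[
|\E\{\psi_t(Y)\mid X=x\}-b_t|\le(2+2RT)e^{(C-2K)R^2}\le e^{(C-K)R^2}.
\]
Also, $|\psi_t(f(x)+V)-e^{itf(x)}\psi_t(V)|\le|f(x)|/T\le e^{(C-K)R^2}$. Dividing
by $b_t$, we obtain
\begin{equation}\label{eq:approx}
|g_t(x)-e^{-itf(x)}|\le e_R:=e^{(C-K)R^2},\qquad |x|\le2R .
\end{equation}
We take $K$ large enough that $e_R\le e^{-R^2}\le1/4$.

\medskip
\noindent{\sc Step 3: linear growth of $f$.}
On $[-2R,2R]$ we have $|g_{t_*}|\ge1/2$ by \eqref{eq:approx}, and
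$|g_{t_*}'|\le4\sqrt v$ by \eqref{eq:der}. The principal logarithm of
$g_{t_*}e^{it_*f}$ is continuous there and has modulus at most $1$. Hence
$t_*|f(x)|\le2+|\int_0^xg_{t_*}'/g_{t_*}|$, and \eqref{eq:v} gives
\begin{equation}\label{eq:growth}
|f(x)|\le C(1+|x|),\qquad |x|\le2R .
\end{equation}

\medskip
\noindent{\sc Step 4: meromorphic approximation of $f$.}
The entire function $H_j=N_{t_{j+1}}^2-N_{t_j}m$ is bounded by $e^{CR^2}$ on
$|z|\le2R$. By \eqref{eq:approx}, it is bounded by $4e_R$ on $[-2R,2R]$. In the
upper half of the disc of radius $r$, the harmonic measure of the arc is
\[
\vartheta_r(z)=\frac2\pi\arctan\frac{2r\im z}{r^2-|z|^2},
\]
which is at most $2/3$ for $|z|\le r/2$. Apply the two-constants theorem in each
half of the disc of radius $2R$. It gives $|H_j|\le(4e_R)^{1/3}e^{CR^2}$ on
$|z|\le R$. We now fix $K$ so large that this is at most $e^{-2R^2}$. On the set
\[
\mathcal G=\{z:|z|\le R,\ |m(z)|\ge e^{-R^2}\}
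\]
we then have $|g_{t_{j+1}}|^2\le|g_{t_j}|+1$ and $|g_{t_0}|\le e^{CR^2}$. Thus
$a_j=\max(1,|g_{t_j}|)/2$ satisfies $a_{j+1}\le a_j^{1/2}$, and so
$a_j\le\exp(2^{-j}CR^2)$ on $\mathcal G$.

Choose $j$ with $R^2\le2^j<2R^2$, and put
\[
\tau=t_j,\qquad f_R=i(g_\tau-1)/\tau .
\]
Then $\tau\asymp R^{-2}$ in case (i) and $\tau\asymp R^{-1}$ in case (ii). The
bound on $a_j$, together with \eqref{eq:approx} and \eqref{eq:growth}, yields
\begin{align}
|f_R(z)|&\le C/\tau, && z\in\mathcal G,\label{eq:f1}\\
|f_R(x)|&\le|f(x)|+e_R/\tau\le C(1+|x|), && x\in[-2R,2R],\label{eq:f2}\\
|f_R(x)-f(x)|&\le\tau f(x)^2/2+e_R/\tau\le C\tau, && x\in[-B,B].\notag
\end{align}
Comparing $f$ with the tangent line of $\re f_R$ at $0$, we get
\begin{equation}\label{eq:taylor}
\gamma(f)\le C\tau+C\sup_{|x|\le B}|f_R''(x)| .
\end{equation}

\medskip
\noindent{\sc Step 5: case (ii).}
By \eqref{eq:f1}, Lemma~\ref{lem:cauchy} applies to $f_R$ with $r=R/\sqrt{C_1}$
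and $A=CR$. Hence $|f_R''|\le C/R$ on $[-B,B]$, and \eqref{eq:taylor} proves
\eqref{eq:claim}.

\medskip
\noindent{\sc Step 6: case (i).}
Here \eqref{eq:f1} gives only $|f_R|\le CR^2$. We improve it near the origin by
using \eqref{eq:f2}. On the open set
$\Omega=\{z:|z|<R,\ \im z>0,\ |m(z)|>e^{-R^2}\}$, the function
\[
u(z)=\log\Big|\frac{f_R(z)}{z+i}\Big|
+2\log R\,\Big\{\frac{\log|m(z)|-R\im z}{R^2}-\vartheta_R(z)\Big\}
\]
is subharmonic. Both terms in braces are nonpositive, the first by \eqref{eq:m}.
At real boundary points, $\limsup u\le C$ by \eqref{eq:f2}. At every other
boundary point, either $|m|=e^{-R^2}$ or $\vartheta_R=1$. The expression in
braces is then at most $-1$, and $\limsup u\le C$ by \eqref{eq:f1}. The maximum
principle gives $u\le C$ on $\Omega$.

Let $r=R/\log R$. Suppose that $|z|\le r$, $\im z>0$ and
$|m(z)|\ge e^{-C_1r^2}$. For large $R$, we have $z\in\Omega$ and
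$\vartheta_R(z)\le Cr/R$. Therefore
\[
\log\Big|\frac{f_R(z)}{z+i}\Big|
\le C+2\log R\,\Big(\frac{C_1r^2}{R^2}+\frac{Cr}{R}\Big)\le C .
\]
The lower half plane is treated in the same way, and the real axis is covered by
\eqref{eq:f2}. So Lemma~\ref{lem:cauchy} applies with $A=Cr$ and gives
$|f_R''|\le C/r=C\log R/R$ on $[-B,B]$. With \eqref{eq:taylor}, this proves
\eqref{eq:claim}. \qed

\subsection{Proof of Proposition~\ref{prop:hide} and the upper bounds in
Theorem~\ref{thm:main}}

Let $a\in(0,1)$ be a small absolute constant, and let $R$ be large. In Steps
1--3, the constants $c$ and $C$ are absolute and do not depend on $a$. Define a
probability density $\rho$ and a frequency $\nu$ by
\[
\text{(i)}\quad \rho(w)\propto\frac{\cosh1-\cos w}{1+w^2},\quad
\nu=\frac{\log R}{2R};\qquad\qquad
\text{(ii)}\quad \rho=\varphi,\quad \nu=\frac1{2R}.
\]
Both densities are entire, the first because $\cos(\pm i)=\cosh1$. Put
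\[
f_0(z)=\frac a\nu(1-\cos\nu z),\qquad
Q(w,u)=\int_{-R}^R\rho\{w+f_0(u+2i\xi)\}\varphi(\xi)\,d\xi ,\qquad w,u\in\R.
\]
By the symmetry $\xi\mapsto-\xi$, the kernel $Q$ is real. We show that it cancels
the effect $f_0$ almost exactly and that it is almost a transition density.

\medskip
\noindent{\sc Step 1: cancellation.}
Let $|\xi|\le R$. By convexity,
$|f_0'(u+2i\xi)|\le ae^{2\nu|\xi|}\le aR^{|\xi|/R}\le a(1+|\xi|)$. Hence
\begin{equation}\label{eq:inc}
|f_0(u+2i\xi)-f_0(u)|\le2a(1+\xi^2).
\end{equation}
In case (ii), the left side is also at most $2ea|\xi|$. In case (i), the
definition of $\rho$ and Cauchy's estimate give
\begin{equation}\label{eq:rho}
|\rho(\zeta)|+|\rho'(\zeta)|\le\frac{Ce^{|\im\zeta|}}{1+|\zeta|^2},
\qquad\zeta\in\mathbb C .
\end{equation}
For small $a$, it follows in both cases that
$\int|\rho\{w+f_0(u+2i\xi)\}|\,dw\le Ce^{\xi^2/8}$. A shift of contour gives
$\int\rho(w+\zeta)\,dw=1$ for all complex $\zeta$, so
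\begin{equation}\label{eq:mass}
\Big|\int Q(w,u)\,dw-1\Big|\le2e^{-R^2/2}.
\end{equation}
Under the design \eqref{eq:design},
\[
\E\{Q(w,X_2)\mid X_1=x\}
=\iint_{|\xi|\le R}\rho[w+f_0\{x+2(\xi'+i\xi)\}]\,
\varphi(\xi)\varphi(\xi')\,d\xi\,d\xi' .
\]
By the mean value property, the disc $\xi^2+\xi'^2\le R^2$ contributes
$(1-e^{-R^2/2})\rho\{w+f_0(x)\}$. The rest of the integral has $L^1(dw)$ norm at
most $Ce^{-3R^2/8}$. Thus, for every $x$,
\begin{equation}\label{eq:cancel}
\int\big|\E\{Q(w,X_2)\mid X_1=x\}-\rho\{w+f_0(x)\}\big|\,dw\le Ce^{-3R^2/8}.
\end{equation}

\medskip
\noindent{\sc Step 2: positivity in case (i).}
For real $y$ we have $\rho(y)\ge c/(1+y^2)$ and
$1+y^2\le2(1+|\zeta|^2)(1+|y+\zeta|^2)$. With \eqref{eq:rho}, these give
$|\rho(y+\zeta)-\rho(y)|\le C\rho(y)|\zeta|e^{2|\zeta|}$. Taking $y=w+f_0(u)$ and
using \eqref{eq:inc}, we obtain
\[
Q(w,u)\ge\rho(y)\int_{-R}^R\{1-Ca(1+\xi^2)e^{4a(1+\xi^2)}\}\varphi(\xi)\,d\xi>0
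\]
for small $a$. In this case put $Q_+=Q$.

\medskip
\noindent{\sc Step 3: near positivity in case (ii).}
Here
\[
Q(w,u)=\frac1{2\pi}\int_{-R}^Re^{\Psi(u+2i\xi)}\,d\xi,\qquad
\Psi(z)=\frac{(z-u)^2}8-\frac{\{w+f_0(z)\}^2}2 .
\]
On the strip $|\im z|\le2R$ we have $|f_0|\le CaR$, $|f_0'|\le Ca$ and
$|f_0''|\le Ca/R$. If $|w|>R$, then $\re\{(w+f_0)^2\}\ge w^2/2$ on the strip.
Hence $\int_{|w|>R}|Q(w,u)|\,dw\le Ce^{-R^2/4}$.

Now let $|w|\le R$. Then $|4\Psi''-1|\le Ca$ on the strip, and
$|\Psi'(u)|\le CaR$. So $\Psi'$ has a real zero $z_*$ with $|z_*-u|\le CaR$. Move
the path of integration to the vertical segment through $z_*$. By Taylor's
formula, $|\Psi(z_*+2i\xi)-\Psi(z_*)+\xi^2/2|\le Ca\xi^2$. The integral over the
new segment is real, and it is at least
\[
e^{\Psi(z_*)}\int_{-R}^Re^{-\xi^2/2}(2-e^{Ca\xi^2})\,d\xi>0
\]
for small $a$. On the two horizontal segments that join the old and new paths,
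$\re\Psi\le-R^2/2+Ca^2R^2\le-R^2/4$. Therefore $Q(w,u)\ge-CRe^{-R^2/4}$. Put
$Q_+=\max(Q,0)$ for $|w|\le R$ and $Q_+=0$ otherwise. Then
$\int|Q_+-Q|\,dw\le Ce^{-cR^2}$ for every $u$.

\medskip
\noindent{\sc Step 4: the model.}
Fix $a$ as required above. Given $X_2=u$, let $U_0$ have density proportional to
$Q_+(\cdot,u)$. By the quantile transform, we can realize $U_0$ as a function of
$(X_2,X_3)$. Put $S=f_0(X_1)+U_0$. By \eqref{eq:mass}, \eqref{eq:cancel} and
Steps 2--3, the law of $S$ given $X_1=x$ is within $Ce^{-cR^2}$ of $\rho$ in
total variation, for every $x$.

Let $Y=bS+\varepsilon$ and $f=bf_0$, where $b\in(0,1)$ is a small absolute
constant. Then $\tv(P_{X_1,Y},P_{X_1}\otimes P_Y)\le Ce^{-cR^2}$. Parts (a) and
(c) of Condition 1 hold by construction, and part (b) holds for small $b$ and
large $R$. In case (ii) we have $|S|\le2R$, so
\[
\E e^{b^2S^2}\le(1-2b^2)^{-1/2}+Ce^{(4b^2-c)R^2}\le3/2 .
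\]
Thus $\E e^{Y^2/B^2}\le\frac32\,\E e^{\varepsilon^2/50}\le2$, which is
Condition 2. Finally,
\[
\gamma(f)\ge\tfrac14|f(1)+f(-1)-2f(0)|=\frac{ab(1-\cos\nu)}{2\nu}\ge c\nu .
\]
This proves Proposition~\ref{prop:hide}, after decreasing $c$. For the upper
bounds in Theorem~\ref{thm:main}, take $R=c\gamma^{-1}\log(1/\gamma)$ or
$R=c\gamma^{-1}$ and apply \eqref{eq:omega}. \qed

\subsection{Proofs of Theorems~\ref{thm:ss} and \ref{thm:lb}}

\begin{proof}[Proof of Theorem~\ref{thm:ss}]
(i) Let $\gamma=C_0\gamma_n$ with $C_0\ge1$. For large $n$, we have
$\gamma\le\gamma_0$ and $\log(1/\gamma)\le\log\log n$. In either setting,
Theorem~\ref{thm:main} gives $\omega_k\ge\exp(-CC_0^{-2}\log n)$ for $k\in\calN$.
This is at least $2n^{-\kappa}$ when $C_0$ and $n$ are large. Now apply
\eqref{eq:conc} with $t=n^{-\kappa}$ and a union bound.

(ii) By \eqref{eq:conc} with $t=n^{-\kappa}/2$, it suffices to count the indices
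with $\omega_k\ge n^{-\kappa}/2$. Write $\lambda=\lambda_{\max}(\bSigma)$. By the
Schur product theorem, every entrywise power $\bSigma^{\circ l}$ with $l\ge1$ has
largest eigenvalue at most $\lambda$. Expansion in Hermite polynomials then gives
\[
\var\Big\{\sum_ku_k(X_k)\Big\}\le\lambda\sum_k\var\{u_k(X_k)\}
\]
for all bounded functions $u_k$.

Let $\eta=(n^{-\kappa}/60)^{1/2}$, and let $\Delta_k$ be the function $\Delta$
for the pair $(X_k,Y)$. Each index to be counted has $\max|\Delta_k|\ge\eta$.
Moreover, $|\Delta_k(x,y)-\Delta_k(x,y')|\le|G(y)-G(y')|$. So there is a grid of
at most $2/\eta$ quantiles of $Y$ such that each of these indices has
$|\Delta_k(x_k,y)|\ge\eta/2$ for some $x_k$ and some grid point $y$. Let
$\mathcal S$ be the set of indices assigned to one grid point $y$. With suitable
signs,
\[
\frac{|\mathcal S|\eta}2
\le\cov\Big\{\sum_{k\in\mathcal S}\pm I(X_k\le x_k),\ I(Y\le y)\Big\}
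\le\frac{(\lambda|\mathcal S|)^{1/2}}4 .
\]
Hence $|\mathcal S|\le\lambda/(4\eta^2)$. The total count is at most
$\lambda/(2\eta^3)\le240\lambda n^{3\kappa/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take the model of Proposition~\ref{prop:hide} with $R=(2c^{-1}\log n)^{1/2}$.
Then $\gamma(f)\ge c_0\gamma_n$ and
$\tv(P_{X_1,Y},P_{X_1}\otimes P_Y)\le n^{-2}$. Let $X_4,\dots,X_p$ be independent
copies of $X_1$, independent of everything else. The $n$ observations of
$(X_1,X_4,\dots,X_p,Y)$ have a law within total variation distance $1/n$ of the
law in which $X_1$ is also independent of the rest. Under the latter law, the
$p-2$ scores of these features are exchangeable. So $X_1$ is among the top $d$ of
them with probability at most $d/(p-2)$. This event is necessary for $X_1$ to be
retained.
\end{proof}

\end{document}
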